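# Zone exchange: beating the separator bound on grids, and a smaller exponent for separable cost functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rajasekaran and Reif proposed nested annealing, which optimizes an $s(n)$-separable cost function in time $2^{ks(n)}$ for an unspecified constant $k$. On a grid of width $w$, dynamic programming takes time about $2^w$, the number of configurations of one separating row. We show that this bound can be beaten. For every $c$ there is an $\varepsilon>0$ such that any nearest-neighbour cost function on the $w\times L$ grid, $w\le L\le cw$, can be minimized in time $2^{(1-\varepsilon)w}$.

We also treat sums of products of literals whose graphs have efficiently computable weighted $2/3$-separators of size $s(n)=\beta n^\sigma$ in every subgraph, where $1/2\le\sigma<1$. For these we obtain $k=2.084$, where the general treewidth bound gives $3$. Both algorithms are deterministic and use exponential space. They assume binary parameters and integer costs, and the stated times omit a factor polynomial in $n$ and in the magnitude of the costs.

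## 1. Introduction

### 1.1. Nested annealing

In many optimization problems each parameter interacts with only a few others. Fixing a small set of parameters, a separator, then leaves two independent problems. Images, spin systems and circuit layouts are the usual examples.

Rajasekaran and Reif [18] arranged the separators in a tree of zones, and let a zone move only after its children had converged. Their main result (Theorems 3.1 and 5.1 of [18]) is a time bound $2^{ks(n)}$ for separators of size $s(n)=O(n^\sigma)$, $\sigma<1$. If each zone is searched exhaustively and the separators are $2/3$-balanced, the exponent is $s(n)+s(2n/3)+\cdots$. For $\sigma=1/2$ this is about $5.45\,s(n)$. We ask how small $k$ can be made.

### 1.2. Dynamic programming

Storing the solutions of subproblems reduces the exponent to the treewidth of the graph. Under the weighted separator hypothesis of [18], with balance $2/3$, the treewidth is less than $3s(n)$; see Harvey and Wood [11]. When only unweighted separators are assumed, Dvořák and Norin [7] proved the bound $15s(n)$. Chen [5] recently lowered it to $4s(n)$ and showed that the coefficient $4$ is best possible. Dorn [6] showed that fast matrix multiplication speeds up the combination of stored tables.

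All these methods write down a table with one entry for each configuration of a separator. The $w\times L$ grid with $L\ge w$ has treewidth $w$, so on it they do not improve the exponent of the transfer matrix of Kramers and Wannier [13]. We know of no earlier bound $2^{(1-\varepsilon)w}$ for arbitrary nearest-neighbour interactions, even on the square grid.

### 1.3. Recent improvements to exhaustive search

Several exhaustive-search bounds were broken in 2026, among them those for hypercliques and Max-3-SAT [2, 9]. Preprints of OpenAI [17] and of Anthropic report $2^{o(n)}$ algorithms for 3-SAT; see [14] for an account.

The contraction theorem behind the 3-SAT result, in the forms given in [1, Lemma 3.4] and [8, Lemma 9.2], saves a factor of order $\sqrt{\log N}$ in the exponent. It does so for networks with $O(N)$ edges and degrees $N^{1-\Omega(1)}$. Cutting a $w\times w$ grid into tiles that small leaves $w^{1+\Omega(1)}$ edges, so a direct application is slower than the transfer matrix. We use none of these results.

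### 1.4. Zone exchange

The transfer matrix updates a vector of length $2^w$. Our main result, Theorem 3.1, keeps part of this vector compressed at all times.

The tool is an identity for the operator that exchanges two groups of bits. This operator is the sum of a low-rank part and a small number of operators that exchange nothing. A low-rank term compresses the vector. The other terms rewire the computation so that a later part can be run before an earlier part, which lets us create the next compression before giving up the present one.

A difficulty remains when all the compression lies on the bits that must be updated next. We then recurse on a smaller zone containing those bits. The guaranteed compression shrinks at each level, but the zones eventually shrink faster. After a constant number of levels, no zone is large enough to hold all the compression.

The identity comes from interpolating parity on the typical Hamming weights, the device of Alman and Williams [3]. We took from Hrubeš's sum-of-squares formulas [12] the idea of splitting an identity matrix into two parts that are simple across different cuts. Our use of idle registers resembles catalytic computation [4]. We claim no priority for rewiring networks by linear identities; our contribution is the recursion of Section 3.

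For separable graphs that need not be grids we prove a more modest result, Theorem 5.1. It gives $k=2.084$ under the hypotheses stated in the abstract.

### 1.5. Some definitions and notations

Parameters take the values $0$ and $1$, and logarithms are to base $2$. A cost function $C$ is a sum of integer-valued terms. We write $U$ for the sum, over the terms, of their largest absolute values.

We say that $C$ has $L$ *slices* of *width* $w$ and *range* $r\ge1$ if its $n=wL$ parameters are $x_{t,i}$, $1\le t\le L$, $1\le i\le w$, and it has two kinds of terms:

1. one term for each window $x_{t,i},\dots,x_{t,i+r}$ in a slice;
2. one term for each pair $x_{t,i},x_{t+1,i}$.

The terms are arbitrary and are given by tables. Each slice separates the earlier slices from the later ones. Range $1$ gives the nearest-neighbour cost functions on the $w\times L$ grid.

### 1.6. Organization of this paper

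Section 2 recalls the transfer matrix and sets up a model for it. Section 3 presents zone exchange and proves the main theorem. Applications follow in Section 4. Section 5 treats general separable cost functions, and Section 6 discusses extensions and limitations.

## 2. Details of the transfer-matrix algorithm

### 2.1. The algorithm

We optimize by computing the partition function $Z(z)=\sum_x z^{C(x)}$.

**Lemma 2.1.** *An optimum of $C$, and the number of configurations of each cost, can be found with $(n+U)^{O(1)}$ evaluations of $Z$ and $(n+U)^{O(1)}$ further work. In these evaluations some parameters may be fixed. They take place in fields $\mathbb F_p$ with $p=(n+U)^{O(1)}$, and $p$ may be required to exceed any given polynomial in $n$.*

**Proof.** The polynomial $z^UZ(z)$ has degree at most $2U$ and coefficients between $0$ and $2^n$. Interpolate it at $2U+1$ nonzero points modulo each of $n+1$ sufficiently large primes, and apply the Chinese remainder theorem. To find an optimum, fix the parameters one at a time, keeping the coefficient of the least cost positive. □

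For a function with slices,

$$Z(z)=\mathbf 1^{T}\Delta_LM_{L-1}\Delta_{L-1}\cdots M_1\Delta_1\mathbf 1. \tag{1}$$

The diagonal matrix $\Delta_t$ carries the terms inside slice $t$, together with indicators for any fixed parameters. The matrix $M_t$ carries the terms between slices $t$ and $t+1$, and is a tensor product of $w$ matrices of order $2$. Evaluating (1) from right to left takes $2^wn^{O(1)}$ operations.

### 2.2. A mathematical model

There are $m$ *registers* of $h$ bits each, and $W=mh$. We work over $\mathbb F=\mathbb F_p$ for an odd prime $p>W$. The space $\mathbb F^{2^W}$ is the tensor product of the spaces of the registers. A map defined on some registers is always extended by the identity on the others.

A *line* is a sequence of disjoint *cells*, each containing the same number of registers. A *gate* is any linear operator on one cell or on two neighbouring cells. A *layer* is a tensor product of gates on disjoint cells, and a *circuit* is a product of layers.

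Let $V_i$ be the space of cell $i$, and let $1\le d_i\le\dim V_i$. An *entry* is a tensor product of maps $\mathbb F^{d_i}\to V_i$. An *exit* is a tensor product of maps $V_i\to\mathbb F^{d_i}$. The *deficit* of either is

$$\frac1W\sum_i\log\frac{\dim V_i}{d_i}.$$

A *zone* is a matrix $RBJ$, where $J$ is an entry, $B$ a circuit and $R$ an exit on the same line. If the cells have $\kappa$ registers, the *size* of the zone is $\kappa/m$ times the number of cells, and its *depth* is $\kappa/m$ times the number of layers.

Let $\mathcal Z(\kappa,g,\tau,\gamma)$ be the class of zones with at most $\kappa$ registers per cell, size at most $g$, depth at most $\tau$, and both deficits at least $\gamma$. A deficit cannot exceed the size, so this class is empty when $\gamma>g$.

The numbers $\kappa,g,\tau,\gamma$ are positive constants, and $o(\cdot)$ refers to $\min(m,h)\to\infty$. Thus $2^{O(h)}$ and $(h+1)^m$ are both $2^{o(W)}$. A class of matrices is *fast* if, for some $\varepsilon>0$ and all large $m,h$, each member can be multiplied by a given vector in $2^{(1-\varepsilon)W}$ operations.

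Suppose that some cells are held in their compressed spaces $\mathbb F^{d_i}$, with total deficit at least $\delta$. Then the vector has length at most $2^{(1-\delta)W}$. Applying $2^{o(W)}$ gates and one-cell maps to the other registers therefore costs $2^{(1-\delta)W+o(W)}$ operations. We call this *direct evaluation*.

The next lemma is the usual tiling of a local circuit by light cones. It holds whatever the cells are made of.

**Lemma 2.2.** *For any integer $b\ge1$, a circuit with $T$ layers is a product of $2\lceil T/b\rceil$ stages. Each stage cuts the line, at multiples of $b$, into intervals of at most $2b$ cells. The stage is a tensor product of circuits with at most $b$ layers on these intervals.*

**Proof.** Consider $b$ consecutive layers, and put marks after cells $2b,4b,\dots$. Call a gate *late* if it straddles a mark or shares a cell with a late gate in an earlier one of these layers. By induction, a late gate in the $j$th layer lies within the $2j$ cells centred at some mark. Hence no late gate straddles a position $b,3b,\dots$.

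A gate that is not late straddles no mark, and it commutes with all earlier late gates. So the gates that are not late form one stage, and the late gates form the next. □

## 3. Zone exchange

### 3.1. The algorithm

The following procedure multiplies a zone by a vector. The operators $\Lambda_j,\Xi_j$ and the threshold $\gamma'$ are specified in Lemma 3.2. Lemma 3.4 reduces a circuit on all the registers to calls of this procedure.

```
algorithm Apply(RBJ, v);
(* E is the set of registers of the zone *)
  cut B into stages B_1, ..., B_S;
  borrow disjoint sets E_1, ..., E_{S-1} of registers outside E;
  after each stage j < S insert I = Λ_j + Ξ_j on E ∪ E_j;
  for each term whose first Ξ follows stage j do
    run the later stages and R on E_j;
    then run J and the earlier stages;
  for each term with no Ξ do
    for each stage do
      for each interval, those that gain deficit first, do
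        if the other intervals have total deficit ≥ γ'
          then evaluate this interval directly
          else call Apply on this interval;
  return the sum of the results
```

**Theorem 3.1.** *For every integer $c\ge1$ there are $\varepsilon>0$ and $L_0$ with the following property. Let $C$ have $L\ge L_0$ slices of width $w$ and range $r$, where $rL\le cw$. Then an optimum of $C$, and the number of configurations of each cost, can be found deterministically in time $2^{(1-\varepsilon)w}(n+U)^{O(1)}$.*

We deduce this from a statement about circuits. Let $e_0$ be the basis vector in which all bits are zero.

**Theorem 3.2.** *For every integer $c\ge1$ there are $\varepsilon>0$ and $m_0$ with the following property. Let $m,h\ge m_0$, and let $B$ be a circuit with at most $cm$ layers on a line of $m$ registers of $h$ bits. If $p>2mh$, then $e_0^TBe_0$ can be computed in $2^{(1-\varepsilon)mh}$ operations over $\mathbb F_p$.*

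### 3.2. The analysis

The proofs rest on four lemmas.

**Lemma 3.1.** *Let $E,E'$ be disjoint sets of registers, matched in pairs, each with at most $gW$ bits. Let $F$ exchange the contents of matched registers. For $0<\eta\le1/2$,*

$$F=\sum_\mu J_\mu R_\mu+\sum_\nu D_\nu. \tag{2}$$

*The first sum has $2^{o(W)}$ terms. In each, $J_\mu$ is an entry and $R_\mu$ an exit of deficit at least $2\eta^2g$, with the matched pairs as cells. The second sum has at most $(2e/\eta)^{2\eta gW}$ terms, each a tensor product of one-bit operators. Every term can be generated in time $2^{o(W)}$.*

**Proof.** Let $t\le gW$ be the number of bits in $E$. Then $F=F_1\cdots F_t$, where $F_j$ exchanges one pair of bits. Each $F_j$ is diagonalizable with eigenvalues $1,1,1,-1$. Take the product eigenbasis, and put $A=\sum_j(I-F_j)/2$. On a basis vector with $a$ eigenvalues $-1$, the operator $A$ acts as $a$ and $F$ acts as $(-1)^a$.

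Call an integer $a\in[0,t]$ *typical* if $|a-t/4|\le\eta gW$. Since $p>t$, there is a polynomial $q$ over $\mathbb F$, of degree at most $d=2\eta gW$, with $q(a)=(-1)^a$ for every typical $a$. Write $F=(F-q(A))+q(A)$.

Since $F_j^2=I$, the operator $q(A)$ is a linear combination of products of at most $d$ distinct $F_j$. The coefficients depend only on the number of factors and can be computed in polynomial time. Each $F_j$ is a sum of four tensor products of matrix units. This gives the second sum of (2), whose number of terms is at most

$$\sum_{i\le d}\binom ti4^i\le\left(\frac{4egW}{d}\right)^{d}=\left(\frac{2e}{\eta}\right)^{2\eta gW}.$$

For the $i$th pair of registers, let $\Pi_{i,a}$ be the projection onto the basis vectors with $a$ eigenvalues $-1$. Then

$$F-q(A)=\sum_{(a_i)}\bigl((-1)^{a}-q(a)\bigr)\bigotimes_i\Pi_{i,a_i},\qquad a=\sum_i a_i.$$

There are at most $(h+1)^m$ terms, and those with typical $a$ vanish. For any other term, the rank of the projection divided by $4^t$ is at most $\Pr[\mathrm{Bin}(t,1/4)=a]$. By Hoeffding's inequality this is at most

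$$\exp\bigl(-2(\eta gW)^2/t\bigr)\le2^{-2\eta^2gW}.$$

Factor each $\Pi_{i,a_i}$ through its image, which takes time $2^{O(h)}$, and absorb the scalar into one factor. This gives the first sum. □

The next lemma describes one level of the recursion.

**Lemma 3.2.** *Let $0<\gamma\le g\le1/2$, and put*

$$\xi=\frac\gamma g,\qquad\lambda=\log\frac8\xi,\qquad\gamma'=\frac{\xi^2g}{256\lambda^2}.$$

*If $\mathcal Z\bigl(3\kappa,\min(3g,25g\tau),25g\tau,\gamma'\bigr)$ is fast, then so is $\mathcal Z(\kappa,g,\tau,\gamma)$.*

**Proof.** Let $RBJ$ be a zone of the latter class, with register set $E$ and $T\ge1$ layers. Put $u=\lfloor1/(2g)\rfloor\ge1/(4g)$ and $b=\lceil T/u\rceil\le4gT+1$. Lemma 2.2 gives $B=B_S\cdots B_1$ with $S\le2u\le1/g$. There is therefore room for disjoint sets $E_1,\dots,E_{S-1}$ of $|E|$ registers each, all outside $E$. Match each of them with $E$.

Apply Lemma 3.1 to $E$ and $E_j$ with $\eta=\xi/(16\lambda)$, and multiply (2) on the right by $F$. We obtain

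$$I=\Lambda_j+\Xi_j,\qquad\Lambda_j=\sum_\mu J_\mu(R_\mu F),\qquad\Xi_j=\sum_\nu D_\nu F.$$

Here $R_\mu F$ is again an exit, because $F$ acts within the matched pairs. The deficits in $\Lambda_j$ are at least $2\eta^2g=2\gamma'$. Since $\lambda\ge3$, we have $\log(2e/\eta)=\lambda+\log(4e\lambda)\le3\lambda$. Hence $\Xi_j$ has at most $2^{\gamma W/2}$ terms.

Inserting these identities one after another gives

$$B=B_S\Lambda_{S-1}\cdots\Lambda_1B_1+\sum_{j=1}^{S-1}(B_S\cdots B_{j+1})\,\Xi_j\,(B_j\Lambda_{j-1}\cdots\Lambda_1B_1). \tag{3}$$

*Terms containing $\Xi_j$.* Write such a term of $RBJ$ as $RB''(D\otimes D')FB'J$, where $D$ acts on $E$ and $D'$ on $E_j$. The circuit $B''$ acts only on $E$, and $B'$ does not touch $E_j$.

Because of $F$, the map $RB''D$ receives the original contents of $E_j$. The contents of $E$ produced by $B'J$ pass through $D'$ and are output in $E_j$. Up to renaming outputs, the term is thus a tensor product of two maps on disjoint sets of registers. One is $RB''D$, applied to $E_j$. The other is $D'B'J$, applied to $E\cup E_1\cup\dots\cup E_{j-1}$.

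Apply the first map while $E$ is still in the compressed domain of $J$. Then apply the second while $E_j$ is in the compressed range of $R$. Both steps are direct evaluations with deficit at least $\gamma$, and expanding the $\Lambda$'s in $B'$ costs only a factor $2^{o(W)}$. All these terms together cost $2^{(1-\gamma/2)W+o(W)}$.

*The term containing no $\Xi_j$.* Expand every $\Lambda_j$. This gives $2^{o(W)}$ products of $S$ matrices of the form $R^*B_jJ^*$, whose deficits are at least $\min(\gamma,2\gamma')=2\gamma'$. It suffices to show that these matrices form a fast class.

Enlarge each cell of $E$ by its matched registers in $E_{j-1}$ and $E_j$, where these sets exist. Both $J^*$ and $R^*$ act separately on the enlarged cells. Hence $R^*B_jJ^*$ is a tensor product of zones $Q_i$, one for each interval of the stage.

Each $Q_i$ has size at most $3g$. It has at most $2b$ cells and $b$ layers, so its size and depth are also at most $24g\tau+6\kappa/m$. For large $m$ this is at most $25g\tau$.

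Let $\gamma_i^{\rm in}$ and $\gamma_i^{\rm out}$ be the deficits of $Q_i$. Apply first the $Q_i$ with $\gamma_i^{\rm out}\ge\gamma_i^{\rm in}$, and then the rest. Between applications the total deficit first rises and then falls, so it is never below $2\gamma'$. When $Q_i$ is applied, let $\delta$ be the total deficit of the other intervals. Then

$$\delta+\gamma_i^{\rm in}\ge2\gamma'\qquad\text{and}\qquad\delta+\gamma_i^{\rm out}\ge2\gamma'.$$

If $\delta\ge\gamma'$, evaluate $Q_i$ directly. Otherwise both deficits of $Q_i$ exceed $\gamma'$, so $Q_i$ belongs to the class assumed to be fast. In that case pad the other cells with zeros to their full dimension, apply the algorithm for that class, and remove the padding. □

**Lemma 3.3.** *Let $c\ge1$ be an integer and $K=10^8c$. For every $\gamma>0$ the class $\mathcal Z(4,4/K,25cK,\gamma)$ is fast.*

**Proof.** We apply Lemma 3.2 repeatedly. If the deficit bound ever exceeds the size bound, the class reached is empty and hence fast.

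One application replaces the size and depth bounds by $12/K$ and $2500c$. A second replaces them by $36/K$ and $750000c/K$, both at most $1/50$. The deficit bound is still a positive constant.

Put $\rho_i=2^{-2^i}/25$, so that $\rho_0=1/50$ and $\rho_{i+1}=25\rho_i^2$. After $i$ further applications we may take $\rho_i$ as the bound on both size and depth. Write the deficit bound as $2^{-X_i}\rho_i$. As long as $X_i\ge0$, the formula for $\gamma'$ gives

$$X_{i+1}=2X_i-2^i+8+2\log(X_i+3). \tag{4}$$

Suppose that $X_i\ge0$ for all $i$. Then (4) implies $X_{i+1}+3\le5(X_i+3)$, so $\log(X_i+3)=O(i+1)$. Dividing (4) by $2^{i+1}$ gives

$$\frac{X_{i+1}}{2^{i+1}}=\frac{X_i}{2^i}-\frac12+O\!\left(\frac{i+1}{2^i}\right).$$

The error terms have a finite sum. Hence $X_i/2^i\to-\infty$, a contradiction.

So an empty class is reached after a number of applications depending only on $c$ and $\gamma$. In particular, the number of registers per cell remains bounded. □

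We must still provide the idle registers. Let $m=Kb$, and arrange the registers in $K$ rows and $b$ columns. Any set of rows determines a line whose cells are its columns.

Let $\mathcal P(\ell,\gamma)$ consist of the following matrices $RBJ$. The entry $J$ and the exit $R$ have deficit at least $\gamma$. Each is on the line of rows $\{1,2,j\}$ for some $j\ge3$, which may differ between the two. The matrix $B$ is a product, in any order, of:

1. at most $6cKm$ layers on the line of rows $\{1,2\}$;
2. at most $\ell$ exchanges of row $1$ or $2$ with a row $j\ge3$, column by column;
3. tensor products of one-register operators, at most one between consecutive factors of the other kinds and at each end.

**Lemma 3.4.** *For all $\ell\ge0$ and $\gamma>0$, the class $\mathcal P(\ell,\gamma)$ is fast.*

**Proof.** We use induction on $\ell$, for all $\gamma$ at once.

*Base case.* At most four rows are involved in $J$ and $R$. Operators on the other rows commute with everything on these rows, so we apply them directly to the compressed input. Absorb the remaining one-register operators into the layers. What is left is a zone of size at most $4/K$ and depth at most $4(6cKm+1)/m\le25cK$. Lemma 3.3 applies.

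*Induction step.* Suppose that members of $\mathcal P(\ell-1,\gamma)$ take $2^{(1-\varepsilon)W}$ operations. Choose a constant $\eta\in(0,1/2]$ so small that $(2e/\eta)^{2\eta/K}\le2^{\varepsilon/2}$. Apply (2), with $g=1/K$, to one exchange in $B=B''FB'$.

Each term $RB''D_\nu B'J$ lies in $\mathcal P(\ell-1,\gamma)$, after adjacent one-register operators are multiplied together. These terms cost $2^{(1-\varepsilon/2)W+o(W)}$ in total.

Each of the other $2^{o(W)}$ terms is a product $(RB''J_\mu)(R_\mu B'J)$. Both factors lie in $\mathcal P(\ell-1,\min(\gamma,2\eta^2/K))$, which is fast by induction. □

**Proof of Theorem 3.2.** Add fewer than $K$ idle registers so that $m=Kb$. This changes $W$ by $o(W)$. Fold the line into the array, filling the rows alternately from left to right and from right to left.

By Lemma 2.2, $B$ is a product of at most $2cK^2$ circuits, each with at most $b$ layers on one row or two consecutive rows. For each circuit, move its rows into rows $1$ and $2$, apply it there, and move them back. This takes at most four exchanges.

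An original layer becomes at most three layers on the line of rows $\{1,2\}$: one for each row, and one for a gate at the fold, which lies in a single column. In all there are at most $8cK^2$ exchanges and $6cK^2b=6cKm$ layers.

Let $J$ create the registers of row $1$ with contents zero, and let $R$ select the coordinates in which they are zero. Both have deficit $1/K$, so $RBJ\in\mathcal P(8cK^2,1/K)$. Apply Lemma 3.4 to the all-zero basis vector of the other rows, and read off the all-zero coordinate. □

**Proof of Theorem 3.1.** Take $\varepsilon_1<1$ and $m_0$ from Theorem 3.2 for the constant $6c$.

Divide the $w$ bits in (1) into consecutive groups of $r$. A window meets at most two neighbouring groups, so each $\Delta_t$ is a product of two layers. The matrices $M_t$ and the end vectors are products over single bits and can be absorbed into these layers. Hence $Z(z)=e_0^TBe_0$ for a circuit $B$ with $2L$ layers.

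Now let each register consist of $m_0$ groups, padding the last with idle bits. Thus $h=rm_0$ and $m=\lceil w/h\rceil$. Apply Lemma 2.2 with $b=m_0$. Each stage is a single layer on the registers, and the number of stages is

$$2\lceil2L/m_0\rceil\le4cm+2\le6cm.$$

Since $h\le cm_0w/L$, a sufficiently large $L_0$ ensures that $m\ge m_0$ and that $(1-\varepsilon_1)mh\le(1-\varepsilon_1/2)w$. It also makes the cost $2^{O(h)}n^{O(1)}$ of forming the gates at most $2^{w/2}n^{O(1)}$. Theorem 3.2 and Lemma 2.1 give the result with $\varepsilon=\varepsilon_1/2$. □

## 4. Applications of zone exchange

### 4.1. A vision problem

In binary image labelling there is a cost for each pixel, and a cost for each pair of horizontally or vertically adjacent pixels. We allow arbitrary integer costs, with no submodularity assumption. An image of $w\times L$ pixels, $w\le L\le cw$, has range $1$. Its best labelling can therefore be found in time $2^{(1-\varepsilon)w}(n+U)^{O(1)}$. Images with $L<L_0$ have bounded size.

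For a square image the exponent is $(1-\varepsilon)\sqrt n$. This is the bound of [18] with $s(n)=\sqrt n$ and $k<1$.

### 4.2. Spin glasses

Consider a nearest-neighbour Ising model with integer couplings and fields on an $L\times m_1\times\dots\times m_d$ box, where $L_0\le L\le cm_1$. Order each cross-section lexicographically. The width is $w=m_1\cdots m_d$ and the range is $w/m_1$.

Theorem 3.1 gives a ground state and the density of states in time $2^{(1-\varepsilon)w}(n+U)^{O(1)}$. In three or more dimensions this is of interest for elongated boxes, since a diagonal sweep already improves on $2^w$ for a cube.

## 5. A divide and conquer algorithm for separable cost functions

### 5.1. Summary of the algorithm

In this section $C$ is a sum of *clauses*, each an integer multiple of a product of literals $x_i$ or $1-x_i$. As in [18], the graph $G_C$ joins each clause to its parameters. We now let $n$ be the number of vertices of $G_C$.

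Call $G_C$ *$s$-separable* if every subgraph with $n'$ vertices, under every nonnegative vertex weighting, has a partition $P,Y,Q$ of its vertices such that:

1. no edge joins $P$ to $Q$;
2. each of $P$ and $Q$ has at most $2/3$ of the weight;
3. $|Y|\le s(n')$.

This is the definition in Section 1.5 of [18], with balance $2/3$.

The algorithm first makes two levels of cuts that balance the number of vertices. When $\sigma\ge1/2$, later separators then have size at most about $2s(n)/3$. From there on it balances the boundary, following Robertson and Seymour [19], and combines tables by matrix multiplication, following Dorn [6].

Let $\omega_2\ge3$ be the exponent of multiplying an $N^2\times N$ matrix by an $N\times N$ matrix over $\mathbb Q$. Uznański [20, Corollary 1.2], extending [16], proved that $\omega_2\le25/8$.

**Lemma 5.1.** *Fix $\delta>0$. Let $a_1,\dots,a_4,y$ be nonnegative integers with*

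$$a_1,a_2\le2y,\qquad a_1+a_2+a_3\le3y+1,\qquad a_3+a_4\le y.$$

*Then $2^{a_3}$ products of a $2^{a_1}\times2^{a_4}$ matrix by a $2^{a_4}\times2^{a_2}$ matrix take $O(2^{(\omega_2+\delta)y})$ operations over $\mathbb F_p$, for all sufficiently large $p$.*

**Proof.** At the cost of a factor $2$ we may assume that $a_1+a_2+a_3\le3y$. Pad the matrices so that $a_1+a_2=3y-a_3$ and $a_4=y-a_3$, keeping $a_1,a_2\le2y$. Then $a_1,a_2\ge a_4$, and

$$(a_1-a_4)+(a_2-a_4)=a_4+2a_3.$$

So each product can be cut into $2^{2a_3}$ products whose dimensions have logarithms $(a_4+b_1,\,a_4,\,a_4+b_2)$, where $b_1,b_2\ge0$ and $b_1+b_2=a_4$. This shape is the sum of $(2b_1,b_1,b_1)$ and $(b_2,b_2,2b_2)$.

Recursive use of one fixed bilinear algorithm and its transpose handles this shape in $O(2^{(\omega_2+\delta)a_4})$ operations. The algorithm has finitely many rational coefficients, so it is valid modulo all large primes. The total exponent is $3a_3+(\omega_2+\delta)a_4\le(\omega_2+\delta)y$. □

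### 5.2. The algorithm

Give each clause a new bit $t$. If the clause has coefficient $a$ and literals $l_i$, then

$$z^{a\prod_i l_i}=\sum_{t\in\{0,1\}}(z^a-1)^t\prod_i(1-t+tl_i).$$

Hence $Z(z)$ is a sum, over the $0/1$ labellings of the vertices of $G_C$, of a product of vertex factors and edge factors.

A *subproblem* is a pair $(A,X)$ of disjoint vertex sets such that every neighbour of $A$ outside $A$ lies in $X$. Its table has one entry for each labelling of $X$. The entry is the sum, over the labellings of $A$, of the product of all factors that involve a vertex of $A$. We start from $(V(G_C),\emptyset)$, and put $y=\lceil(2/3+\delta)s(n)\rceil$.

```
algorithm Table(A, X);
  if A is empty then return the table of ones;
  if fewer than two cuts lie above this call then
    cut the graph on A ∪ X with unit weights on A
  else if |X| ≤ 3y then
    move one vertex from A to X, recurse, sum it out, and return
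  else
    cut the graph on A ∪ X with unit weights on X;
  (* the cut is P, Y, Q *)
  combine Table(A ∩ P, (X ∩ P) ∪ Y) and Table(A ∩ Q, (X ∩ Q) ∪ Y)
```

**Theorem 5.1.** *Fix $\beta>0$, $1/2\le\sigma<1$ and $k>2\omega_2/3$, and let $s(n)=\beta n^\sigma$. Let $C$ be a sum of integer multiples of products of literals. Suppose that $G_C$ is $s$-separable and that the separators can be found in polynomial time. Then $C$ can be optimized deterministically in time $2^{ks(n)}(n+U)^{O(1)}$. By [20], one may take $k=2.084$.*

**Proof.** We may assume that $n$ is large. The first separator has at most $s(n)=o(n)$ vertices. Those on the second level have at most

$$s\bigl(2n/3+s(n)\bigr)\le0.82\,s(n).$$

So every boundary on these two levels, together with the next separator, has at most $1.82\,s(n)\le3y$ vertices. We combine these tables by enumeration.

After two cuts, $|A\cup X|\le4n/9+o(n)$, and this quantity never increases. Since $(4/9)^\sigma\le2/3$, every later separator has at most $y$ vertices. A later cut is made only when $|X|=3y+1$. It leaves at most $2y$ vertices of $X$ on either side, so both new boundaries have at most $3y$ vertices.

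Each later cut is preceded by a move, and each vertex is moved at most once. There are therefore $O(n)$ subproblems. A move costs $2^{3y}n^{O(1)}$ operations.

To combine two tables, we multiply them by the remaining factors and sum over the labellings of $A\cap Y$. Each remaining factor involves a vertex of $A\cap Y$ and at most one other vertex, which lies in $X\cup Y$. It can therefore be absorbed into one of the two tables.

For each labelling of $X\cap Y$, the sum is now a matrix product. Lemma 5.1 applies with

$$(a_1,a_2,a_3,a_4)=\bigl(|X\cap P|,\ |X\cap Q|,\ |X\cap Y|,\ |A\cap Y|\bigr).$$

Choose $\delta$ so that $(\omega_2+\delta)(2/3+\delta)<k$. Fixing parameters only changes vertex factors, so Lemma 2.1 completes the proof. Finally, $2\omega_2/3\le25/12<2.084$. □

This theorem uses only the separator hypothesis. For planar graphs, the specialized decompositions of [10], combined with [6], give better constants.

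## 6. Extensions and conclusions

Both algorithms also sample the equilibrium distribution that annealing is meant to approach. Given a rational $z>0$, compute $Z(z)$ with the next parameter fixed to $0$ and to $1$, and choose its value with probabilities proportional to the two results. After all parameters are chosen, the configuration $x$ has probability exactly proportional to $z^{C(x)}$. The expected time grows by a factor polynomial in $n$ and the length of $z$.

The results have limits. The constant $\varepsilon$ is extremely small and depends on the aspect ratio. Both algorithms use exponential space, and their time is polynomial in the magnitude of the costs rather than in their length.

We have gone below the treewidth only for functions with slices. The proof needs Lemma 2.2 to regroup the transfer matrix without adding bits, and we cannot do this for an arbitrary sweep of a separable graph. We leave open whether every $O(\sqrt n)$-separable function can be optimized with an exponent below its treewidth, and whether time $2^{o(\sqrt n)}$ is possible on the grid.

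## References

[1] After ETH: Subexponential parameterized algorithms for undirected paths and cycles, arXiv:2612.13406.

[2] J. Alman, B. Li, N. Pant, K. Pratt and R. Williams, Finding hypercliques faster than brute force, arXiv:2611.05082.

[3] J. Alman and R. Williams, Probabilistic rank and matrix rigidity, in: *Proc. STOC* (2017).

[4] H. Buhrman, R. Cleve, M. Koucký, B. Loff and F. Speelman, Computing with a full memory: catalytic space, in: *Proc. STOC* (2014).

[5] R. Chen, Treewidth and separation number: an optimal linear bound, arXiv:2611.20777.

[6] F. Dorn, Dynamic programming and fast matrix multiplication, in: *Proc. ESA* (2006).

[7] Z. Dvořák and S. Norin, Treewidth of graphs with balanced separations, *J. Combin. Theory Ser. B* **137** (2019) 137–144.

[8] Exact counting and quantum simulation on grids and graphs of polynomial growth, arXiv:2612.40068.

[9] N. Fischer, The Hyperclique Hypothesis is false, arXiv:2611.03880.

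[10] F.V. Fomin and D.M. Thilikos, New upper bounds on the decomposability of planar graphs, *J. Graph Theory* **51** (2006) 53–81.

[11] D.J. Harvey and D.R. Wood, Parameters tied to treewidth, *J. Graph Theory* **84** (2017) 364–385.

[12] P. Hrubeš, A subquadratic upper bound on sum-of-squares composition formulas, in: *Proc. CCC* (2024).

[13] H.A. Kramers and G.H. Wannier, Statistics of the two-dimensional ferromagnet. Part I, *Phys. Rev.* **60** (1941) 252–262.

[14] M. Kundu, F. Panolan, S. Saurabh, J. Xue and M. Zehavi, After ETH: Foundations of subexponential parameterized algorithms, arXiv:2612.03668.

[15] R.J. Lipton and R.E. Tarjan, Applications of a planar separator theorem, *SIAM J. Comput.* **9** (1980) 615–627.

[16] OpenAI, An upper bound of 9/4 for the matrix multiplication exponent, preprint, October 2026.

[17] OpenAI, The Exponential Time Hypothesis is false, preprint, October 2026.

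[18] S. Rajasekaran and J.H. Reif, Nested annealing: a provable improvement to simulated annealing, *Theoret. Comput. Sci.* **99** (1992) 157–176.

[19] N. Robertson and P.D. Seymour, Graph minors. II. Algorithmic aspects of tree-width, *J. Algorithms* **7** (1986) 309–322.

[20] P. Uznański, Rectangular matrix multiplication from polynomial products, arXiv:2610.10494.
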